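# Optimal Anti-Correlations in Stochastic Gradient Descent: The Smallest Weight Variance over All Sampling Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training in epochs makes the noise of stochastic gradient descent (SGD) anti-correlated, and Kühn and Rosenow showed that this lowers the weight variance in flat directions. We ask how far any rule for choosing batches can lower it. In their model, discrete-time SGD with momentum and weight-independent noise, we determine the minimum exactly, for every curvature and all stable hyperparameters. The competing schedules may be random, non-stationary and weighted, and need not have epochs. Repeating one fixed order is optimal until an epoch lasts about half a period of the momentum oscillation. In flat directions it halves the variance of reshuffling, and no schedule does better. Beyond the threshold, the optimum cycles through a small part of the data at a time and beats reshuffling by a factor that is unbounded as the momentum approaches one. These gains cannot be had in all directions at once. If the sharpest direction has quality factor $Q\gg1$, the best single schedule of ordinary batches misses the optimum at some curvature by a factor of order $Q/\log Q$, against $Q$ for reshuffling.

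*Keywords*: Stochastic Gradient Descent, Data Order, Momentum, Weight Variance, Discrete Time

## 1. Introduction

The rule that selects the batches determines the temporal correlations of SGD noise. Kühn and Rosenow [1] computed them for random reshuffling and found a V-shaped negative autocorrelation extending over one epoch. With learning rate $\eta$, momentum $\beta$ and $M$ batches per epoch, it suppresses the weight variance along Hessian eigenvectors with eigenvalues below $\lambda_{\rm cross}=3(1-\beta)/(\eta M)$. Well above this value it has almost no effect.

Reshuffling is only one way to produce anti-correlations. Could another schedule suppress the flat directions further? Must the sharp directions remain unaffected? The difficulty is that one cannot prescribe an arbitrary autocorrelation, because the noise has to be assembled from a limited number of examples per step.

In this work, we minimize the weight variance over all schedules. We regard the visits to an example as particles on the time axis, interacting through the response of the optimizer. The minimal variance is then a ground-state energy. Momentum can make the interaction oscillate, so the classical results for repulsive potentials do not apply.

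### Contributions

- We bound the variance of any schedule from below in terms of the gaps between successive visits to the same example (Theorem 4.1).
- We obtain the minimal variance in closed form, with a schedule attaining it (Theorem 4.3). For long epochs, the optimal schedule changes at a second crossover value, $\lambda_{\rm osc}=(1-\sqrt\beta)^2/\eta$.
- We show that ordering the examples after inspecting their gradients gives no improvement in the worst case (Corollary 4.6).
- We determine, up to absolute constants, how closely one schedule with nonnegative coefficients can approach the optimum at all curvatures simultaneously (Theorem 4.7).

## 2. Background

There are $N$ examples $x_n$ with losses $l(\boldsymbol\theta,x_n)$. The batch size is $S$, and $M=N/S\ge2$ is an integer. Heavy-ball SGD performs the updates

$$
\mathbf g_k=\frac1S\sum_{n=1}^N w_{n,k}\nabla l(\boldsymbol\theta_{k-1},x_n),\qquad
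\mathbf v_k=\beta\mathbf v_{k-1}-\eta\mathbf g_k,\qquad
\boldsymbol\theta_k=\boldsymbol\theta_{k-1}+\mathbf v_k .
$$

A **schedule** is a possibly random array of real coefficients $w_{n,k}$, $k\ge1$, such that at every step at most $S$ of them are nonzero and $\sum_nw_{n,k}=S$. Step $k$ **visits** example $n$ if $w_{n,k}\ne0$. For ordinary batches, $w_{n,k}$ counts the occurrences of example $n$ in batch $k$. Unequal and negative coefficients are also allowed.

Three schedules will be important.

- **Reshuffling** splits a fresh random permutation into $M$ batches in every epoch.
- **Shuffle once** repeats a fixed cyclic list of $M$ disjoint batches.
- The **$\ell$-cycle schedule**, for $1\le\ell\le M$, works in stages. Stage $j$ takes the next $\ell$ batches of that cyclic list and runs through them $j$ times.

The $M$-cycle schedule is shuffle once. All three schedules visit every example with long-run frequency $1/M$.

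## 3. Related Work

### 3.1 Comparisons of data orders

Stationary fluctuations under reshuffling were computed by Ying et al. [2] and, with momentum, in [1]. Convergence rates and lower bounds for random, fixed and optimized permutations appear in [3–6]. These results hold up to constants or logarithms and retain the epoch structure. Hu et al. [7] rank sampling rules for decreasing learning rates by an asymptotic variance, which vanishes for both reshuffling and shuffle once.

Recent work makes finer comparisons among particular schedules. De Sa et al. [8] compare four orders for the Kaczmarz method and find shuffle once to be the best of them on isotropic Gaussian data. Nguyen et al. [9] improve constants by block reshuffling and reversal. Li [10] compares exit behavior of momentum SGD under independent, reshuffled and repeated batches. Repeating batches is also used to save input costs [11]. We know of no earlier determination of the minimal variance over all schedules.

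### 3.2 Ground states and quadrature

Even spacing minimizes the energy of a one-dimensional lattice gas with a convex repulsive potential [12, 13]. For ordinary batches, $\beta=0$ and $\eta\lambda<1$, Theorem 4.3 also follows from this fact once the variance is written as an energy. Cohn and Kumar [14] treat potentials that are completely monotone in the squared distance. Neither class includes the sign-changing potentials that occur above $\lambda_{\rm osc}$.

Lower bounds from test functions fitted to the nodes are classical in optimal quadrature [15], and we adapt that technique to discrete time. In that setting, Oskolkov [16] showed that equidistant nodes can lose their optimality for oscillatory differential operators. Cancelling an oscillation by a second impulse half a period later is the principle of input shaping [17]. The positivity argument in Appendix E.3 is a standard use of the Fejér kernel [18].

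## 4. Theory

### 4.1 Weight variance and revisit gaps

We use the model of [1], with the noise specified example by example.

**Assumption 1: Quadratic loss and weight-independent noise.** We have $\nabla l(\boldsymbol\theta,x_n)=\mathbf H\boldsymbol\theta+\boldsymbol\xi_n$ with $\sum_n\boldsymbol\xi_n=0$.

**Assumption 2: Data-independent schedule.** The examples are numbered by a uniformly random permutation, independent of the schedule.

**Assumption 3: Stability.** We have $0\le\beta<1$ and $0<\eta\lambda<2(1+\beta)$ for every eigenvalue $\lambda$ of $\mathbf H$.

The vectors $\boldsymbol\xi_n$ are otherwise arbitrary. In particular, their covariance need not commute with $\mathbf H$.

**Calculation for one eigenvalue.** Project onto a unit eigenvector with eigenvalue $\lambda$, and write

$$
\varepsilon=\eta\lambda,\qquad \nu=1-\beta,\qquad s=1+\beta-\varepsilon,\qquad \sigma^2=\frac{\sum_n\xi_n^2}{S(N-1)} .
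$$

We assume $\sigma^2>0$. Initial conditions decay exponentially, so we start at rest at the minimum. The weight variance is

$$
\sigma_\theta^2=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\,\theta_k^2 .
$$

It is measured from the minimum, so a schedule cannot reduce it by settling at a wrong point.

Let $r_k$ be the impulse response, given by $r_k=sr_{k-1}-\beta r_{k-2}+\delta_{k0}$ and $r_k=0$ for $k<0$. Put $\Phi(h)=\sum_kr_kr_{k+h}$. Uncorrelated noise of variance $\sigma^2$ would give the weight variance

$$
\sigma_{\rm w}^2=\eta^2\sigma^2\Phi(0),\qquad \Phi(0)=\frac{1+\beta}{\nu\varepsilon\,(2(1+\beta)-\varepsilon)} . \tag{1}
$$

For a general schedule, let $y_{n,k}=\sum_{j\ge1}r_{k-j}w_{n,j}$ be the response to the visits to example $n$. Appendix A shows that

$$
\sigma_\theta^2=\sigma_{\rm w}^2\limsup_{K\to\infty}\mathbb E\,\mathcal E_K-\frac{\sigma^2}{M\lambda^2},
\qquad
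\mathcal E_K=\frac1{SK\,\Phi(0)}\sum_{n=1}^N\sum_{k=1}^Ky_{n,k}^2 . \tag{2}
$$

Thus $\mathcal E_K$ is an energy per visit for the pair potential $\Phi/\Phi(0)$. For visits with constant spacing $\ell$, this energy is

$$
e(\ell)=\frac1{\Phi(0)}\sum_{j\in\mathbb Z}\Phi(j\ell)>0 .
$$

A **gap** is the time between successive visits to the same example. On the interval $[1,K]$, we count steps $1$ and $K$ as visits to every example.

**Theorem 4.1.** *There is a constant $c$, depending only on $\eta\lambda$ and $\beta$, such that every realization of every schedule satisfies, for all $K\ge2$,*

$$
\frac1{\mathcal E_K}\le\frac1{SK}\sum_{\text{gaps }\ell}\frac1{e(\ell)}+\frac{cM}K . \tag{3}
$$

The sum runs over all gaps of all examples. Although distant visits interact with both signs, the energy is bounded below by a harmonic mean over nearest-neighbor gaps. The proof is in Appendix B.

### 4.2 The minimal variance

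For $\beta>0$, set

$$
A=\frac{1+\beta}{2\sqrt\beta}=\cosh a,\qquad B=\frac{1+\beta-\eta\lambda}{2\sqrt\beta},\qquad a=\tfrac12\log\tfrac1\beta .
$$

In terms of the Chebyshev polynomials $T_\ell$ and $U_\ell$,

$$
e(\ell)=\frac{1-\beta}{1+\beta}\cdot\frac{A\,U_{\ell-1}(A)+B\,U_{\ell-1}(B)}{T_\ell(A)-T_\ell(B)} . \tag{4}
$$

For $\beta=0$, we have $e(\ell)=(1+s^\ell)/(1-s^\ell)$. When $|B|<1$, the response oscillates with frequency $b=\arccos B$. The oscillation sets in at $\lambda_{\rm osc}=(1-\sqrt\beta)^2/\eta$.

**Lemma 4.2.** *Let $\ell_*$ be the smallest minimizer of $e$ on the positive integers, with $\ell_*=\infty$ if there is none.*

1. *If $\eta\lambda\ge1+\beta$, then $\ell_*=1$.*
2. *If $\eta\lambda<1+\beta$ and $\lambda\le\lambda_{\rm osc}$, then $\ell_*=\infty$.*
3. *If $\eta\lambda<1+\beta$ and $\lambda>\lambda_{\rm osc}$, then $\ell_*\in\{\lfloor\pi/b\rfloor,\lfloor\pi/b\rfloor+1\}$.*

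*On $1\le\ell\le\ell_*$, the sequence $1/e(\ell)$ is strictly increasing and strictly concave. If $\beta>0$, then $e(\ell)>e(\ell_*)$ for all $\ell>\ell_*+1$.*

Equation (4) and the lemma are proved in Appendix C. Together with (3), they give the main result.

**Theorem 4.3.** *Under Assumptions 1–3, the smallest weight variance over all schedules is*

$$
\boxed{\ \sigma_{\min}^2=\sigma_{\rm w}^2\;e\big(\min\{M,\ell_*\}\big)-\frac{\sigma^2}{M\lambda^2}\ } \tag{5}
$$

*It is attained by the $\ell$-cycle schedule with $\ell=\min\{M,\ell_*\}$.*

*In particular, shuffle once is optimal if $M\le\ell_*$. It is not optimal if $\beta>0$ and $M>\ell_*+1$. If $M<\ell_*$, then in every optimal schedule the expected number of gaps different from $M$ is $o(K)$.*

The theorem and the following three corollaries are proved in Appendix D.

**Corollary 4.4. Small Hessian eigenvalues.** *Shuffle once is optimal simultaneously for all $\lambda\le\lambda_{\rm osc}$. If the whole spectrum lies in this range, it therefore minimizes the mean excess loss. Moreover,*

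$$
\lim_{\lambda\to0}\sigma_{\min}^2=\frac{\eta^2\sigma^2}{(1-\beta)^2}\left(\frac{M^2-1}{12M}-\Delta\right),\qquad 0\le\Delta\le\frac1{1-\beta},
$$

*with $\Delta=0$ when $\beta=0$.*

For $M(1-\beta)\gg1$, the flat-direction variance of reshuffling is approximately $\eta^2\sigma^2M/(6(1-\beta)^2)$ [1]. The largest possible improvement there is a factor of two.

**Corollary 4.5. Large Hessian eigenvalues.** *In case 3 of Lemma 4.2, and for $M\ge\ell_*$,*

$$
\sigma_{\min}^2+\frac{\sigma^2}{M\lambda^2}=\sigma_{\rm w}^2\tanh\Big(\frac{\pi a}{2b}\Big)\big(1+O(b)\big).
$$

*The implied constant is absolute, and the error vanishes when $\pi/b$ is an integer.*

As $M\to\infty$, the variance of reshuffling tends to $\sigma_{\rm w}^2$. For $1-\beta\ll\sqrt{\eta\lambda}\ll1$, the optimum is smaller by a factor of approximately $4\sqrt{\eta\lambda}/(\pi(1-\beta))$. Table 1 collects the limits.

| Regime | Optimal schedule | Minimum divided by reshuffling |
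|---|---|---|
| $\lambda\to0$, then $M\to\infty$ | shuffle once | $1/2$ |
| fixed $\lambda\le\lambda_{\rm osc}$, $M\to\infty$ | shuffle once | $1$ |
| fixed $\lambda>\lambda_{\rm osc}$, $M\to\infty$ | $\ell_*$-cycle | $e(\ell_*)$ |

*Table 1. Optimal schedules and their variance relative to reshuffling.*

Assumption 2 excludes methods that adapt the order to the gradients, such as [5]. In high dimension these have the same worst case.

**Corollary 4.6. Data-dependent schedules.** *Let $\mathbf H=\lambda\mathbf 1$ in dimension at least $N-1$, and fix $\sigma^2=\sum_n|\boldsymbol\xi_n|^2/(S(N-1))$. Allow the schedule to depend on the data and on the trajectory. The smallest achievable time average of $\mathbb E|\boldsymbol\theta_k|^2$, maximized over data sets, is exactly (5).*

### 4.3 One schedule for all directions

A schedule tuned to one sharp direction can be poor in other directions. To quantify this conflict, define

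$$
\rho=\sup_{0<\lambda\le\lambda_{\max}}\frac{\sigma_\theta^2(\lambda)}{\sigma_{\min}^2(\lambda)},
\qquad
Q=\frac{\sqrt{\eta\lambda_{\max}}}{1-\beta}.
$$

The ratio does not depend on $\sigma^2$. The quality factor $Q$ measures how long the sharpest direction oscillates. For $\lambda_{\max}\le\lambda_{\rm osc}$, shuffle once has $\rho=1$.

From here on, $\lesssim$ and $\asymp$ denote bounds up to absolute constants.

**Theorem 4.7.** *Suppose that $M(1-\beta)\ge2$ and $\eta\lambda_{\max}\le1$. For $0<\lambda\le\lambda_{\max}$,*

$$
\sigma_{\min}^2\asymp\eta^2\sigma^2\min\left\{\frac M{(1-\beta)^2},\ \frac1{(1-\beta)\eta\lambda},\ \frac1{(\eta\lambda)^{3/2}}\right\}. \tag{6}
$$

*If also $Q\ge8$, then reshuffling has $\rho\asymp Q$, whereas*

$$
\inf\rho\asymp\frac Q{\log Q}, \tag{7}
$$

*where the infimum is over all schedules with nonnegative coefficients.*

The lower bound expresses a constraint on the noise spectrum. Nonnegative coefficients force a fixed amount of power into the band of resonance frequencies, and a schedule can only choose how to distribute it. The upper bound uses ordinary batches. It repeats small groups of them $1,2,4,\dots$ times and spends equal time at each repetition number, which puts the spectrum under a $1/|\omega|$ envelope. The proof is in Appendix E.

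## 5. Numerics

Table 2 evaluates (4) for $\beta=0.9$. These are values of the closed formula, and no networks were trained.

| $\eta\lambda$ | $\pi/b$ | $\ell_*$ | $e(\ell_*)$ | $\tanh(\pi a/2b)$ |
|---|---|---|---|---|
| $0.01$ | $35.6$ | $36$ | $0.735$ | $0.735$ |
| $0.1$ | $9.8$ | $10$ | $0.252$ | $0.252$ |
| $1$ | $2.9$ | $3$ | $0.078$ | $0.077$ |

*Table 2. Optimal cycle length and remaining fraction of the variance for long epochs.*

The main experiment of [1] ends with $\eta\approx1.1\cdot10^{-5}$, $\beta=0.9$ and $M=1000$. These values give $\lambda_{\rm cross}\approx27$ and $\lambda_{\rm osc}\approx240$. Within the model, shuffle once is therefore optimal over the whole flat regime of that experiment and for almost a decade above it.

## 6. Discussion

The two crossover values reflect different cancellations. Below $\lambda_{\rm cross}$, the optimizer remembers a whole epoch, and the noise of different examples cancels. Reshuffling loses a factor of two because its revisit gaps are irregular. Above $\lambda_{\rm osc}$, an example can cancel the oscillation excited by its own previous visit. This requires a revisit after about half a period, which long epochs almost never provide.

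Suppose that the noise covariance is proportional to the Hessian, so that $\sigma^2\propto\lambda$. By (6), the minimal variance first grows linearly with the curvature, then stays of constant order, and finally falls as $\lambda^{-1/2}$. The first two ranges are those found for reshuffling in [1]. In the third, the usual amplification by $1/(1-\beta)$ disappears.

The lower bound (5) remains a worst-case bound for any class of problems containing this model. Its attainment relies on Assumption 1. With example-dependent Hessians, a fixed order also produces a bias, and reshuffling can be preferable [3]. We make no claim about test accuracy.

### Conclusion

The smallest weight variance that sampling can achieve is given by (5). It is attained by revisiting examples at a constant interval: one epoch or about half an oscillation period, whichever is shorter. When one schedule of ordinary batches must serve all curvatures, reshuffling is within a logarithmic factor of the best possible.

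## Appendix A. Variance Calculation

Under a uniformly random numbering, $\sum_n\xi_n=0$ implies

$$
\mathbb E\,\xi_n\xi_{n'}=S\sigma^2(\delta_{nn'}-1/N). \tag{A.1}
$$

Since the coefficients sum to $S$, the projected update is

$$
\theta_k=s\theta_{k-1}-\beta\theta_{k-2}-\frac\eta S\sum_nw_{n,k}\xi_n .
$$

Hence $\theta_k=-(\eta/S)\sum_ny_{n,k}\xi_n$. Conditionally on the schedule,

$$
\mathbb E\,\theta_k^2=\frac{\eta^2\sigma^2}S\left[\sum_ny_{n,k}^2-\frac1N\Big(\sum_ny_{n,k}\Big)^2\right].
$$

The sum $\sum_ny_{n,k}=S\sum_{j<k}r_j$ tends to $S/\varepsilon$. Averaging over $k$ proves (2).

The Fourier series of $\Phi$ is $1/D(\omega)$, where $D(\omega)=|1-se^{i\omega}+\beta e^{2i\omega}|^2$. With $X=2-2\cos\omega$,

$$
D=\big(\varepsilon-\tfrac{1+\beta}2X\big)^2+\nu^2\sin^2\omega
=\varepsilon^2+\gamma X+\beta X^2,\qquad \gamma=\nu^2-(1+\beta)\varepsilon . \tag{A.2}
$$

Poisson summation gives

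$$
\Phi(0)e(\ell)=\frac1\ell\sum_{j=0}^{\ell-1}\frac1{D(2\pi j/\ell)} . \tag{A.3}
$$

## Appendix B. Proof of the Gap Inequality

For a finitely supported sequence $\chi$, Parseval's identity and (A.2) give

$$
\begin{aligned}
\mathcal F(\chi)&:=\sum_k(\chi_k-s\chi_{k+1}+\beta\chi_{k+2})^2\\
&=\sum_k\Big[\varepsilon^2\chi_k^2+\gamma(\chi_{k+1}-\chi_k)^2+\beta(\chi_{k+1}-2\chi_k+\chi_{k-1})^2\Big].
\end{aligned} \tag{B.1}
$$

The sign of $\gamma$ will not matter.

**Periodic profiles.** Define

$$
\chi_k^{(\ell)}=\frac{\sum_j\Phi(k+j\ell)}{\Phi(0)e(\ell)} .
$$

This sequence is even, $\ell$-periodic and equal to $1$ on $\ell\mathbb Z$. It is positive definite, so $|\chi^{(\ell)}_k|\le1$.

The difference operator with symbol $D$ maps $\Phi$ to $\delta_0$. It therefore maps $\chi^{(\ell)}$ to the indicator of $\ell\mathbb Z$ divided by $\Phi(0)e(\ell)$. By summation by parts, the bracket in (B.1), summed over one period of $\chi^{(\ell)}$, equals $1/(\Phi(0)e(\ell))$.

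**Joining the profiles.** Fix an example $n$. On each of its gaps $[t,t+\ell]$, set $\chi_{n,k}=\chi^{(\ell)}_{k-t}$. Outside $[1,K]$, set $\chi_{n,k}=0$. Then $\chi_{n,k}=1$ at every visit.

Within a gap, the values, the first differences and the interior second differences are those of the periodic profile. At a visit between gaps $\ell$ and $\ell'$, the second difference is

$$
(\chi_1^{(\ell)}-1)+(\chi_1^{(\ell')}-1).
$$

By evenness, this is the mean of the second differences of $\chi^{(\ell)}$ and $\chi^{(\ell')}$ at zero. Its square is at most the mean of their squares. Since $\beta\ge0$, each gap thus costs at most one period of its profile. The remaining terms, at the ends of $[1,K]$, are bounded because $|\chi_{n,k}|\le1$. We obtain

$$
\Phi(0)\,\mathcal F(\chi_n)\le\sum_{\text{gaps }\ell\text{ of }n}\frac1{e(\ell)}+c . \tag{B.2}
$$

**Duality.** We have $w_{n,k}=y_{n,k}-sy_{n,k-1}+\beta y_{n,k-2}$, with $y_{n,k}=0$ for $k\le0$. Since $\chi_{n,k}=1$ at every visit in $[1,K]$,

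$$
SK=\sum_n\sum_{k=1}^Kw_{n,k}\chi_{n,k}
=\sum_n\sum_{k=1}^Ky_{n,k}\big(\chi_{n,k}-s\chi_{n,k+1}+\beta\chi_{n,k+2}\big).
$$

The Cauchy–Schwarz inequality gives $(SK)^2\le SK\,\Phi(0)\,\mathcal E_K\sum_n\mathcal F(\chi_n)$. Inserting (B.2) proves Theorem 4.1. ∎

## Appendix C. Energy of Evenly Spaced Visits

### C.1 The closed formula

For $h\ge1$, we have $\Phi(h)=s\Phi(h-1)-\beta\Phi(h-2)$. By evenness, $\Phi(1)/\Phi(0)=s/(1+\beta)$. For $|B|<1$, it follows that

$$
\frac{\Phi(h)}{\Phi(0)}=\operatorname{Re}\big[(1-i\kappa)z^{|h|}\big],\qquad z=e^{-a+ib},\qquad\kappa=\tanh a\,\cot b .
$$

Summing the geometric series gives

$$
e(\ell)=\operatorname{Re}\left[(1-i\kappa)\frac{1+z^\ell}{1-z^\ell}\right]
=\frac{\sinh a\ell+\kappa\sin b\ell}{\cosh a\ell-\cos b\ell}. \tag{C.1}
$$

This is (4). By (1) and (A.3), $e(\ell)$ is a rational function of $B$, so (4) holds throughout the stable range.

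### C.2 Two elementary cases

Suppose that $s\le0$. The function $D$ is convex in $X$, and $D(0)\ge D(\pi)$, so $D$ is largest at $\omega=0$. By (A.3), $e(\ell)\ge e(1)$. If $\beta>0$, the convexity is strict, and so is this inequality for $\ell\ge3$.

Suppose next that $s>0$ and $\beta=0$. Then $1/e(\ell)=\tanh(\frac\ell2\log\frac1s)$, which is strictly increasing and strictly concave.

For the rest of this appendix, $\beta>0$ and $0<B<A$.

### C.3 Monotonicity and the global minimum

Write $p_\ell=U_{\ell-1}(A)$ and $q_\ell=U_{\ell-1}(B)$, and set

$$
P_\ell=Ap_\ell+Bq_\ell,\qquad W_\ell=p_\ell q_\ell+p_{\ell+1}q_{\ell+1}-1 .
$$

Since $p_\ell\ge|q_\ell|$, both $P_\ell$ and $Ap_\ell-Bq_\ell$ are positive. We use the Chebyshev identities

$$
p_{\ell\pm1}=Ap_\ell\pm T_\ell(A),\qquad T_\ell(A)^2=1+(A^2-1)p_\ell^2, \tag{C.2}
$$

and the same identities for $q$ and $B$. They imply $p_\ell^2+p_{\ell+1}^2-2Ap_\ell p_{\ell+1}=1$. Substituting into (4) gives

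$$
\frac1{e(\ell+1)}-\frac1{e(\ell)}=(A-B)\coth a\;\frac{W_\ell}{P_\ell P_{\ell+1}} . \tag{C.3}
$$

If $B\ge1$, every $W_\ell$ is positive. Then $e$ is strictly decreasing and $\ell_*=\infty$.

If $B<1$, then $0<b<\pi/2$. Put $m=\lfloor\pi/b\rfloor\ge2$, and recall that $q_\ell=\sin(\ell b)/\sin b$. The signs of $W_\ell$ are as follows.

- We have $W_1=4AB>0$.
- For $2\le\ell\le m-1$, we have $p_\ell\ge2$, $q_\ell\ge1$ and $q_{\ell+1}\ge0$, so $W_\ell>0$.
- For $m+1\le\ell\le2\pi/b-1$, we have $q_\ell,q_{\ell+1}\le0$, so $W_\ell<0$.

Thus on $\ell\le2\pi/b$, the only possible minimizers are $m$ and $m+1$, and $W_\ell>0$ before the first minimizer.

It remains to exclude larger $\ell$. Let $\ell_0$ be an integer nearest to $\pi/b$. Put $t=a\ell_0$ and $\delta=b\ell_0-\pi$, so that $|\delta|\le b/2$. Then

$$
\cos\delta\ge\tfrac12,\qquad|\kappa\sin\delta|\le\tfrac12\tanh t\,\cos\delta,\qquad\kappa\le a/b\le t/2 .
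$$

The middle estimate uses $\tan(b/2)\le\frac12\tan b$. By (C.1),

$$
\tanh t-e(\ell_0)=\frac{\tanh t\,\cos\delta+\kappa\sin\delta}{\cosh t+\cos\delta}\ge\frac{\tanh t}{6\cosh t}.
$$

Every integer $\ell>2\pi/b$ satisfies $\ell\ge2\ell_0$, so $|z^\ell|\le e^{-2t}$. The map $\zeta\mapsto(1+\zeta)/(1-\zeta)$ sends the disk $|\zeta|\le e^{-2t}$ to the disk with center $\coth2t$ and radius $1/\sinh2t$. Hence

$$
\tanh t-e(\ell)\le\frac{\sqrt{1+\kappa^2}-1}{\sinh2t}\le\frac{t^2}{16\sinh t\cosh t}\le\frac{\tanh t}{8\cosh t}.
$$

The last step uses $t^2/2\le\cosh t-1\le\sinh t\tanh t$. Therefore $e(\ell)>e(\ell_0)$.

### C.4 Concavity

Let $2\le\ell\le\ell_*$, so that $W_1,\dots,W_{\ell-1}>0$. By (C.3), strict concavity of $1/e$ at $\ell$ is equivalent to $W_{\ell-1}P_{\ell+1}>W_\ell P_{\ell-1}$.

Set $Z_\ell=q_\ell T_\ell(A)-p_\ell T_\ell(B)$. Eliminating the indices $\ell\pm1$ with (C.2) gives

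$$
\tfrac12\big(W_{\ell-1}P_{\ell+1}-W_\ell P_{\ell-1}\big)
=(Ap_\ell-Bq_\ell)Z_\ell-(A-B)\big(T_\ell(A)-T_\ell(B)\big). \tag{C.4}
$$

The first identity in (C.2) also gives $Z_{j+1}-Z_j=(A-B)(W_j+1)$. Since $Z_1=A-B$, we get $Z_\ell=(A-B)(\ell+\sum_{j=1}^{\ell-1}W_j)$. The right side of (C.4) is therefore

$$
(A-B)\Big[(Ap_\ell-Bq_\ell)\sum_{j=1}^{\ell-1}W_j+R(A)-R(B)\Big],
$$

where

$$
R(x)=\ell xU_{\ell-1}(x)-T_\ell(x)=(\ell-1)T_\ell(x)+\ell U_{\ell-2}(x).
$$

On $[-1,1]$, the polynomial $R$ is largest at $1$, and it increases on $[1,\infty)$. Hence $R(A)\ge R(B)$, and (C.4) is positive. This completes the proof of Lemma 4.2. ∎

## Appendix D. Calculation of the Minimal Variance

### D.1 Proof of Theorem 4.3

**Lower bound.** Put $e_*=e(\min\{M,\ell_*\})$. We claim that there are $c_0,c_1\ge0$ with

$$
\frac1{e(\ell)}\le c_0+c_1\ell\quad(\ell\ge1),\qquad c_0+c_1M=\frac1{e_*}. \tag{D.1}
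$$

If $M\ge\ell_*$, take $c_1=0$.

If $M<\ell_*$, extend $1/e$ by the value $0$ at $\ell=0$. It remains concave up to $\ell_*$, because (A.3) gives $e(2)\ge e(1)/2$. Take the line through $(M,1/e(M))$ with a slope strictly between the two adjacent increments. Its slope is positive and its intercept is nonnegative. It also dominates $1/e$ beyond $\ell_*$, where $1/e\le1/e(\ell_*)$. This proves (D.1). In this case the line exceeds $1/e(\ell)$ by at least a fixed $\delta>0$ for all $\ell\ne M$.

There are at most $SK+N$ gaps, and their total length is at most $NK$. Inserting (D.1) into (3) gives

$$
\frac1{\mathcal E_K}\le\frac1{e_*}+O(M/K) \tag{D.2}
$$

for every realization. By (2), this proves the lower bound in (5), even with the limit inferior in place of the limit superior.

**Attainment.** Consider a stage of the $\ell$-cycle schedule. For its $\ell S$ active examples, $y_{n,k}$ approaches the $\ell$-periodic response exponentially fast. The square of that response sums to $\Phi(0)e(\ell)$ over one period. For the other examples, $y_{n,k}$ decays exponentially.

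Each stage therefore contributes a bounded error to $\sum_{n,k}y_{n,k}^2$. There are $O(\sqrt K)$ stages up to time $K$, so $\mathcal E_K\to e(\ell)$. This proves (5), and the statements about shuffle once follow from Lemma 4.2.

**Optimal schedules.** Suppose that $M<\ell_*$, and let $G_K$ count the gaps different from $M$. We may subtract $\delta G_K/(SK)$ from the right side of (D.2). Convexity of $x\mapsto1/x$ then gives

$$
\mathcal E_K\ge e_*+e_*^2\,\frac{\delta G_K}{SK}-O(M/K).
$$

Optimality forces $\mathbb E\,G_K=o(K)$. ∎

### D.2 Proofs of the corollaries

**Corollary 4.4.** Optimality follows from Theorem 4.3 and Lemma 4.2. In the boundary case $\beta=0$, $\eta\lambda=1$, the function $e$ is constant, so shuffle once is optimal there too. The mean excess loss is a positive linear combination of the variances along the eigenvectors.

By (A.3), shuffle once has variance

$$
\frac{\eta^2\sigma^2}M\sum_{j=1}^{M-1}\frac1{D(2\pi j/M)} .
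$$

At $\varepsilon=0$, we have $1/D=\nu^{-2}[1/X-\beta/(\nu^2+\beta X)]$. The first term is summed by $\sum_{j=1}^{M-1}(4\sin^2(\pi j/M))^{-1}=(M^2-1)/12$. For the second, use $\beta/(\nu^2+\beta X)\le1/(\nu^2+X)$ and $X\ge4\omega^2/\pi^2$ on $[-\pi,\pi]$. This gives

$$
0\le\Delta\le2\int_0^\infty\frac{dx}{\nu^2+16x^2}\le\frac1\nu .
$$

**Corollary 4.5.** Write $b\ell_*=\pi+\delta$ with $|\delta|\le b$, and put $t=a\ell_*$. By (C.1),

$$
e(\ell_*)=\tanh\frac t2\cdot\Big(1-\frac{\kappa\sin\delta}{\sinh t}\Big)\cdot\frac{\cosh t+1}{\cosh t+\cos\delta}.
$$

Since $|\kappa\sin\delta|\le a\le(\sinh t)/\ell_*$, the last two factors are $1+O(b)$. Also $t=(\pi a/b)(1+\delta/\pi)$, and $\tanh(ux)/\tanh x$ lies between $1$ and $u$ for $u,x>0$. If $\pi/b=m$ is an integer, then $W_m<0$, so $\ell_*=m$ and $\delta=0$.

**Corollary 4.6.** For any data set, a random numbering followed by the optimal cycle schedule achieves (5). Conversely, let the $\boldsymbol\xi_n$ form a regular simplex, with $\boldsymbol\xi_n\cdot\boldsymbol\xi_{n'}=S\sigma^2(\delta_{nn'}-1/N)$. This identity replaces (A.1), so the calculation in Appendix A holds for $|\boldsymbol\theta_k|^2$ without averaging over the numbering. The bound (D.2) holds for every array of coefficients, however it was chosen. ∎

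## Appendix E. Simultaneous Bounds for All Curvatures

Write $V=\sigma_\theta^2/(\eta^2\sigma^2)$, and let $V_{\min}$ be its minimum. Put $\Omega=\sqrt{\eta\lambda_{\max}}=Q\nu$. We assume $\varepsilon\le\Omega^2\le1$ and $M\nu\ge2$.

Equations (1) and (A.2) give $\Phi(0)\le1/(\nu\varepsilon)$ and $D\le\varepsilon^2+\nu^2\omega^2+\omega^4$. On $[-\pi,\pi]$, they also give

$$
D\gtrsim
\begin{cases}
\varepsilon^2,&|\omega|\le\sqrt\varepsilon/2,\\
\omega^4,&|\omega|\ge\pi\sqrt\varepsilon,\\
\nu^2\omega^2,&\varepsilon\le\nu^2/4 .
\end{cases} \tag{E.1}
$$

### E.1 Passes with repetition

An **$m$-pass** splits a fresh random permutation into $M$ batches and divides them into consecutive groups of prescribed sizes. It runs through each group $m$ times before moving to the next, and so lasts $mM$ steps. Reshuffling consists of $1$-passes.

The batch noises of a pass have mean zero and covariance $\sigma^2(\delta_{jj'}-1/M)$. Different passes are independent. Let $u_j(\omega)=\sum_ke^{i\omega k}$, summed over the steps $k\in[1,mM]$ that use batch $j$, and let $\bar u$ be the mean of the $u_j$. By Parseval's identity, a sequence of $m$-passes has

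$$
V=\int_{-\pi}^\pi\frac{f_m}D\,\frac{d\omega}{2\pi},\qquad f_m=\frac1{mM}\sum_{j=1}^M|u_j-\bar u|^2 .
$$

For a periodic mixture of passes, the densities $f_m$ are averaged according to the time spent in each.

Replacing $\bar u$ by $0$ or by $m$ can only increase the sum. If $\ell_j$ is the size of the group containing batch $j$, we obtain

$$
f_m\le\frac1M\sum_{j=1}^M\frac{\sin^2(m\ell_j\omega/2)}{m\sin^2(\ell_j\omega/2)}\le m,
\qquad f_m\le m^3M^2\omega^2 . \tag{E.2}
$$

Consequently,

$$
\int_{-\pi}^\pi\frac{f_m}D\,d\omega\lesssim\min\Big\{\frac m{\nu\varepsilon},\frac{m^2M}{\nu^2}\Big\}. \tag{E.3}
$$

The first bound follows from $f_m\le m$. For $\varepsilon\le\nu^2/4$, the second follows by integrating $\min\{m,m^3M^2\omega^2\}/(\nu^2\omega^2)$. For $\varepsilon>\nu^2/4$, it follows from the first and $M\nu\ge2$.

### E.2 Order of the minimal variance

**Upper bounds in (6).** The first two are (E.3) with $m=1$. The third is needed only for $\varepsilon\ge\nu^2$. In that range, take $\ell=\lceil\varepsilon^{-1/2}\rceil\le M$. Every nonzero node of (A.3), reduced to $[-\pi,\pi]$, has $|\omega|\ge\pi\sqrt\varepsilon$. By (E.1),

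$$
V_{\min}\lesssim\frac{\varepsilon^{-2}+\ell^4}\ell\lesssim\varepsilon^{-3/2}.
$$

**Lower bound in (6).** With $\ell=\min\{M,\ell_*\}$,

$$
V_{\min}=\Big(\frac1\ell-\frac1M\Big)\frac1{\varepsilon^2}+\frac1\ell\sum_{j=1}^{\ell-1}\frac1{D(2\pi j/\ell)} .
$$

Put $\omega_0=\min\{\varepsilon/\nu,\sqrt\varepsilon\}$. We must show that $V_{\min}\gtrsim\min\{\omega_0/\varepsilon^2,M/\nu^2\}$.

- If $\ell\omega_0>1$, there are at least $\ell\omega_0/2$ indices $1\le j<\ell\omega_0$. Each has $D\lesssim\varepsilon^2$.
- If $\ell\omega_0\le1$ and $\ell\le M/2$, the first term is at least $\omega_0/(2\varepsilon^2)$.
- If $\ell\omega_0\le1$ and $\ell>M/2$, then $\omega_0<2/M\le\nu$, which forces $\varepsilon<2\nu/M$. Hence $D(2\pi/\ell)\lesssim\nu^2/M^2$, and the term $j=1$ contributes $\gtrsim M/\nu^2$.

This proves (6).

### E.3 Lower bound for a single schedule

Now let $Q\ge8$, so that $M\Omega\ge16$. For a schedule with nonnegative coefficients, define the symmetric measures

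$$
d\mu_K=\frac1{SK}\,\mathbb E\sum_n\Big|\sum_{k=1}^K\Big(w_{n,k}-\frac1M\Big)e^{i\omega k}\Big|^2\frac{d\omega}{2\pi}.
$$

The coefficients are bounded by $S$, so these measures have bounded mass. Let $\mu$ be a weak limit point on the circle.

If the noise is switched off after step $K$, the remaining response has bounded total square. Parseval's identity and (A.1) therefore give $\int d\mu/D\le V$ at every curvature.

We have $\sum_nw_{n,k}w_{n,k+h}\ge0$, and $\sum_nw_{n,k}^2\ge S$ by the Cauchy–Schwarz inequality. Hence

$$
\int e^{ih\omega}d\mu\ge\delta_{h0}-\frac1M .
$$

The function $(1-|\omega|/\Omega)_+$ has nonnegative Fourier coefficients that sum to $1$, and its zeroth coefficient is $\Omega/2\pi$. It follows that

$$
\mu([-\Omega,\Omega])\ge\frac\Omega{2\pi}-\frac1M\gtrsim\Omega . \tag{E.4}
$$

For $\omega_1\in[\nu,\Omega]$, choose the curvature with $\varepsilon=(1+\beta)(1-\cos\omega_1)$. This value lies in $[\omega_1^2/4,\omega_1^2]$. By (A.2) and (6),

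$$
D(\omega)\lesssim\nu^2\omega_1^2\quad\text{for }|\omega-\omega_1|\le\nu,\qquad V_{\min}\lesssim\omega_1^{-3}. \tag{E.5}
$$

Since $V\le\rho V_{\min}$, we get $\mu([\omega_1-\nu,\omega_1+\nu])\lesssim\rho\nu^2/\omega_1$. Summing over $\omega_1=j\nu$ with $1\le j\le Q$ gives

$$
\mu([-\Omega,\Omega])\lesssim\rho\,\nu\log Q .
$$

With (E.4), this proves $\rho\gtrsim Q/\log Q$.

For reshuffling, (E.3) and (6) give $\rho\lesssim Q$. Its density satisfies $f_1\ge1-\pi^2/(M\omega)^2\ge\frac12$ for $\Omega/2\le\omega\le\pi$. Applying (E.5) at $\omega_1=\Omega$ gives $V\gtrsim1/(\nu\Omega^2)$, and hence $\rho\gtrsim Q$.

### E.4 A schedule matching the lower bound

Let $\ell=\lceil1/(4\Omega)\rceil\le M$, and divide the $M$ batches into groups with sizes between $\ell$ and $2\ell-1$. Put $J=\lfloor\log_4Q\rfloor$. For each $m\in\{1,2,4,\dots,2^{J-1}\}$, perform $2^{J-1}/m$ consecutive $m$-passes. Repeat this pattern indefinitely. The resulting density is

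$$
f=\frac1J\sum_mf_m,\qquad\text{with}\quad\sum_mm^2\le Q .
$$

If $\varepsilon\le\nu^2$, then (E.3) and (6) immediately give $V\lesssim(Q/J)V_{\min}$.

If $\varepsilon>\nu^2$, then $V_{\min}\asymp\varepsilon^{-3/2}$. We split $\int f/D$ into three ranges.

1. For $|\omega|\le\sqrt\varepsilon/2$, we have $f\le Q/J$ and $D\gtrsim\varepsilon^2$. The contribution is $\lesssim(Q/J)\varepsilon^{-3/2}$.

2. For $\sqrt\varepsilon/2<|\omega|\le\min\{\pi,4\Omega\}$, every group size satisfies $|\omega|/(4\Omega)\le|\ell_j\omega|\le\pi$. By (E.2),
$$
f\lesssim\frac1J\sum_m\min\Big\{m,\frac{\Omega^2}{m\omega^2}\Big\}\lesssim\frac\Omega{J|\omega|}\lesssim\frac\Omega{J\sqrt\varepsilon}.
$$
Since $\Phi(0)\le1/(\nu\varepsilon)$, the contribution is again $\lesssim(Q/J)\varepsilon^{-3/2}$.

3. For $4\Omega<|\omega|\le\pi$, we have $D\gtrsim\omega^4$. Each Fejér kernel in (E.2) has mean one and period at most $8\pi\Omega$. Its integral over any interval of length $\Omega$ is therefore $\lesssim\Omega$. The contribution is $\lesssim\Omega^{-3}\le\varepsilon^{-3/2}$.

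Thus $\rho\lesssim Q/J\asymp Q/\log Q$, which completes the proof of Theorem 4.7. ∎
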